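# Minimax estimation for jump-diffusions with unknown jump coefficient and unknown jump law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a scalar jump-diffusion observed at $n$ times, when neither the jump coefficient nor the driving Lévy process is specified. The coefficients are bounded and Lipschitz, the noise coefficients are bounded below, and the Lévy process satisfies moment and size bounds. The parametrized coefficient obeys a non-proportionality condition with respect to the jump coefficient. We find the minimax rates for a drift parameter and for a diffusion parameter, the remaining coefficient being unspecified as well. They are attained by an estimator that adapts to the activity and the sign of the jumps.

For a small noise level $\varepsilon\ge n^{-3/4}$ and compound Poisson intensity at most $\Lambda\sqrt n$, where $1\le\Lambda\le\sqrt n$ and $\varepsilon\Lambda\to0$, the two rates are $\varepsilon\Lambda^{3/4}$ and $n^{-1/2}\Lambda^{1/2}$. For positive jumps the exponents become $2/3$ and $1/3$. For a fixed noise level and jump activity $r\in(1,2)$, the rate for the diffusion parameter is $n^{-3(2-r)/(8-2r)}$, or $n^{-(2-r)/(3-r)}$ for positive jumps. Both are polynomially faster than the Jacod–Reiss rate, and both persist, up to logarithms, for a latent stochastic jump coefficient that is $1/2$-Hölder in mean square.

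**MSC (2020).** Primary 62M05; Secondary 62C20, 60J76.

**Keywords.** small noise asymptotics, discrete observations, minimax rate, unknown Lévy measure, infinite variation.

## 1 Introduction

We observe, at times $t_k=k/n$ for $k=0,\dots,n$, the solution of
$$dX_t=a(X_t)\,dt+\varepsilon b(X_t)\,dW_t+\varepsilon c(X_{t-})\,dZ_t,\qquad X_0=x_0\in\mathbb R. \tag{1}$$
Here $W$ is a Wiener process, and $Z$ is an independent Lévy process without Gaussian part, whose law may depend on $n$.

Kobayashi and Shimizu [13] studied (1) with three parametrized coefficients and a compound Poisson process $Z$. They let its intensity $\lambda$ diverge while $\varepsilon\lambda\to0$. Their threshold quasi-likelihood, modelled on Shimizu and Yoshida [18], recovers the rates $\varepsilon$ and $n^{-1/2}$ known for drift and diffusion parameters in the continuous case [19]. One of their aims is to admit many jump laws. They require a regular parametric jump density and $\lambda^2/n\to0$.

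We ask what is possible with no model for the jump part. Thus $c$ is an unknown function and $Z$ an unknown Lévy process. One of $a$ and $b^2$ is parametrized and the other is unspecified. The structural assumption is that changing the parameter does not move $a$ by a multiple of $c$, or $b^2$ by a multiple of $c^2$.

For compound Poisson noise with $\sqrt n\le\lambda\le n$ and $\varepsilon\lambda/\sqrt n\to0$, the minimax rates under the assumptions of Section 2 are as follows.

| | jumps of both signs | positive jumps |
|---|---|---|
| drift parameter | $\varepsilon\,(\lambda/\sqrt n)^{3/4}$ | $\varepsilon\,(\lambda/\sqrt n)^{2/3}$ |
| diffusion parameter | $n^{-1/2}(\lambda/\sqrt n)^{1/2}$ | $n^{-1/2}(\lambda/\sqrt n)^{1/3}$ |

In this model, the usual rates therefore hold uniformly over jump laws exactly when $\lambda^2/n$ is bounded. The four entries are cases of one formula, which also covers infinite activity and, for the diffusion parameter, $\varepsilon=1$.

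The case $\varepsilon=1$ has a large literature. Aït-Sahalia and Jacod [1] studied volatility estimation under an unknown Lévy perturbation. Jacod and Reiss [10] proved that, for jump activity $r\in(1,2)$, no estimator is uniformly faster than $(n\log n)^{-(2-r)/2}$, even if the volatility is constant. Under stable-like expansions of the Lévy measure, the rate $n^{-1/2}$ is recovered by Jacod and Todorov [11]; see also [2, 4, 8]. Bull [5] and Liu [15] avoid such expansions in models where the jump bias is constant or proportional to the volatility, for functionals from which it cancels.

In our model the bias is an unknown function, and no expansion is assumed. The rate nevertheless improves by a power of $n$. At $r=3/2$, the exponent $1/4$ of [10] becomes $3/10$, or $1/3$ for positive jumps. Up to logarithms, this holds for a constant volatility as soon as the jump coefficient is a bounded, nondegenerate Itô semimartingale with bounded characteristics and nonconstant paths. The effect of the sign also contrasts with the related Gaussian mean-shift contamination model, where one-sidedness gains only a logarithm in the corresponding range [6, 14].

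The reason for these rates is the following. Small jumps add a multiple of $c$ to the drift and a multiple of $c^2$ to the variance. These terms could be removed if the shape of $c$ were known. That shape appears in the third and fourth cumulants of the increments. By Hölder's inequality, jumps of limited activity cannot cause a large bias and also have a small fourth cumulant. For positive jumps, the same is true of the third cumulant. The main step of the proof turns this into a stability inequality that is uniform in the Lévy measure and in $c$.

Several ideas come from earlier work. Logarithms of blockwise empirical characteristic functions are taken from [11]. The role of the third and fourth cumulants in distinguishing small jumps from Gaussian noise appears in Carpentier, Duval and Mariucci [7]. Identification through non-Gaussianity goes back at least to Reiersøl [17]. For Hellinger comparisons of a jump equation with its discretization, see Clément [9].

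Section 2 lists the assumptions and notations. Section 3 defines the estimator and states the results, which are proved in Section 4. Section 5 gives examples. The Appendix contains two Hellinger bounds.

## 2 Assumptions and notations

*Notation.*

**(N1)** For a function $f$ on $\mathbb R$, put $\|f\|:=\sup|f|+\operatorname{Lip}(f)$. Fix a compact interval $I$ with $x_0$ in its interior, and put $\chi(x):=\operatorname{dist}(x,\mathbb R\setminus I)$. Let $x_t$ solve $dx_t/dt=a(x_t)$, starting from $x_0$.

**(N2)** Put $f_1:=a$, $f_2:=b^2$, $e_1:=\varepsilon$ and $e_2:=n^{-1/2}$. The index $j\in\{1,2\}$ denotes the parametrized coefficient.

**(N3)** Let $\nu$ be the Lévy measure of $Z$. The variable $\sqrt n Z_{1/n}$ has Lévy measure $\Pi(\cdot)=n^{-1}\nu(\cdot/\sqrt n)$. Write its characteristic exponent as
$$\psi(u)=\mathrm i m_1u+\int\big(e^{\mathrm iuz}-1-\mathrm iuz1_{\{|z|\le1\}}\big)\,\Pi(dz).$$
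Put
$$m_l:=\int_{|z|\le1}z^l\,\Pi(dz)\quad(l=2,3),\qquad m_4:=\int\min(z^4,z^{-4})\,\Pi(dz),$$
$$K_l:=\sqrt n\,m_l,\qquad D:=1+|K_3|+K_4,\qquad H_j(Z):=1+\frac{|K_j|}{D}.$$

**Assumption 2.1** (Asymptotics). As $n\to\infty$, the noise level $\varepsilon$ and a number $\varrho\ge\varepsilon$ satisfy one of the following.

- (S) *Small noise:* $\varrho\to0$ and $\varepsilon\ge n^{-3/4}$.
- (F) *Fixed noise:* $\varepsilon=1$, $\varrho$ is constant, and $j=2$.

**Assumption 2.2** (Size of the noise). The process $Z$ is *admissible*, meaning that
$$\varepsilon\big(|EZ_1|+\operatorname{Var}Z_1\big)\le\varrho,\qquad |m_1|+\int(z^2\wedge1)\,\Pi(dz)\le\frac1{16},\qquad \int_{|z|>1}|z|\,\Pi(dz)\le n^{1/4}.$$

**Assumption 2.3** (Coefficient functions). The triple $\vartheta=(a,b,c)$ belongs to a known set $\mathcal M$. For some $M\ge1$, all triples in $\mathcal M$ satisfy $\|a\|,\|b\|,\|c\|\le M$ and $b,c\ge1/M$.

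**Assumption 2.4** (Parametrization). Throughout $\mathcal M$ we have $f_j=f(\cdot,\theta)$ for some $\theta$ in a compact set $\Theta\subset\mathbb R^d$, and $\|f(\cdot,\theta)-f(\cdot,\tilde\theta)\|\le M|\theta-\tilde\theta|$.

**Assumption 2.5** (Non-proportionality). Let $\mathcal H$ consist of the functions
$$h=\frac{f(\cdot,\theta)-f(\cdot,\tilde\theta)}{|\theta-\tilde\theta|\,c^j},$$
where $\theta\ne\tilde\theta$ and $c$ occurs in $\mathcal M$.

- Under (S), $\int_0^1\chi(x_t)(h(x_t)-y)^2dt$ is bounded away from zero over $h\in\mathcal H$, $y\in\mathbb R$ and the drifts occurring in $\mathcal M$.
- Under (F), $\sup_{h\in\mathcal H,\,y\in\mathbb R}\operatorname{Leb}\{x\in I:|h(x)-y|\le\gamma\}\to0$ as $\gamma\to0$.

The last assumption is used only for lower bounds.

**Assumption 2.6** (Unspecified nuisance coefficients). There are $\gamma_0>0$ and $(a_0,b_0,c_0)\in\mathcal M$, with parameter $\theta_0$ interior to $\Theta$, such that $\mathcal M$ contains every triple within $\|\cdot\|$-distance $\gamma_0$ of $(a_0,b_0,c_0)$ for which $f_j=f(\cdot,\theta)$ with $|\theta-\theta_0|\le\gamma_0$.

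*Remark 2.1.* Assumption 2.2 imposes no regularity on $\nu$. With a suitable $\varrho$ and large $n$, it holds in two basic cases.

- Under (S), it holds for compound Poisson noise with any fixed square-integrable jump law and intensity $\lambda$ such that $\varepsilon\lambda\to0$. Indeed, $\lambda=o(n^{3/4})$ in this case.
- It holds for every fixed square-integrable $Z$. Indeed, $\int(z^2\wedge1)\,d\Pi\to0$ and $m_1=n^{-1/2}EZ_1-\int_{|z|>1}z\,d\Pi$, while
$$\Big(\int_{|z|>1}|z|\,d\Pi\Big)^2\le\Pi(|z|>1)\operatorname{Var}Z_1. \tag{2}$$

*Remark 2.2.* Assumption 2.5 excludes constant $b$ together with constant $c$. That is the Lévy case, in which the lower bound of [10] is proved.

*Notation.*

**(N4)** For $r\in[0,2)$ and $\lambda>0$, let $\mathcal Z_r(\lambda)$ be the set of admissible $Z$ with $\int(|z|^r\wedge1)\,\nu(dz)\le\lambda$. If $r\le1$, we also require $Z_t=\sum_{s\le t}\Delta Z_s$. Thus $r=0$ gives compound Poisson processes of intensity at most $\lambda$. Let $\mathcal Z_r^+(\lambda)$ be the subset without negative jumps, and put
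$$\Lambda:=\lambda\,n^{(r-1)/2}.$$

**(N5)** Constants $C$ do not depend on $n$, on the coefficients or on the admissible $Z$. All $O_p$ statements are uniform over the coefficients and the admissible $Z$. We always take $n$ large.

## 3 Main results

Put $\mathsf x_k:=X_{t_{k-1}}$ and $Y_k:=\sqrt n\,(X_{t_k}-X_{t_{k-1}})/\varepsilon$. Let $N:=\lfloor\sqrt n\rfloor$, and split $\{1,\dots,N^2\}$ into $N$ consecutive blocks of length $N$. For a block $B$, let $Y_B^*$ be a median of $(Y_k)_{k\in B}$, and define
$$\hat\ell_B(u):=\mathrm iuY_B^*+\operatorname{Log}\Big(\frac1N\sum_{k\in B}e^{\mathrm iu(Y_k-Y_B^*)}\Big).$$
Here $\operatorname{Log}$ is the principal logarithm on $\{e^z:|z|\le2\}$ and is zero elsewhere. Write $\hat\ell_k:=\hat\ell_B$ for $k\in B$.

We use four test functions. Let
$$\omega(y):=\frac{6(y-\sin y)}{y^3}=\frac32\int_{-1}^1(1-|u|)^2e^{\mathrm iuy}\,du,$$
$$g_l(y):=y^l\omega(y)^4\quad(l=1,2,3),\qquad g_4(y):=-\int_{|y|}^\infty g_3(z)\,dz.$$
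Then $\omega(y)\asymp(1+y^2)^{-1}$, $g_4'=g_3$ and $g_l(y)=O(y^{-4})$. Hence $g_l(y)=\int e^{\mathrm iuy}\varphi_l(u)\,du$, where $\varphi_l$ is Lipschitz and supported in $[-4,4]$.

Put $\beta:=1/(40M^2)$. For a candidate $\tilde\vartheta=(\tilde a,\tilde b,\tilde c)$, define
$$G_{l,k}(\tilde\vartheta):=\int\Big\{\hat\ell_k(v)-\frac{\mathrm iv\,\tilde a(\mathsf x_k)}{\varepsilon\sqrt n}+\frac{v^2\tilde b(\mathsf x_k)^2}{2}\Big\}\Big|_{v=\beta u/\tilde c(\mathsf x_k)}\varphi_l(u)\,du .$$
At the true triple, the expression in braces estimates $\psi(\beta u)$. This is unknown but does not depend on $k$. We therefore measure how far the vectors $G_l$ are from being constant.

Identify a function $w$ with the vector $(w(\mathsf x_k))_k$, and for a vector $y$ put
$$\pi(y):=\frac1n\sum_{k\le N^2}\chi(\mathsf x_k)y_k,\qquad [y]:=\sup\{|\pi(wy)|:\|w\|\le1,\ \pi(w)=0\}.$$
The seminorm $[\,\cdot\,]$ vanishes on constants. Our contrast function is
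$$\Psi_n(\tilde\vartheta):=\sum_{l=1}^4\big[G_l(\tilde\vartheta)\big].$$
Choose $\hat\vartheta\in\mathcal M$ with $\Psi_n(\hat\vartheta)\le\inf_{\mathcal M}\Psi_n+n^{-1/2}$, and let $\hat\theta_n$ be its parameter. A measurable choice exists because $\Psi_n$ is continuous, and $\mathcal M$ separable, for uniform convergence on $I$. The construction uses no information about $Z$.

**Theorem 3.1.** *Under Assumptions 2.1 to 2.5,*
$$|\hat\theta_n-\theta|=O_p\big(e_jH_j(Z)\big).$$

When the jumps are no larger than a typical Wiener increment, this bound is optimal for each individual $Z$, even if its law is known.

**Theorem 3.2.** *Under Assumptions 2.1 to 2.6, there is $\gamma>0$ with the following property. For all large $n$, every admissible $Z$ with $|\Delta Z|\le n^{-1/2}$, and every estimator $T$, which may depend on the law of $Z$,*
$$\sup_{\vartheta\in\mathcal M}P_{\vartheta,Z}\big(|T-\theta|\ge\gamma\,e_jH_j(Z)\big)\ge\gamma .$$

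We call $w_n$ the *minimax rate* over a class if some estimator has error $O_p(w_n)$ uniformly over the class, and $\inf_T\sup P(|T-\theta|\ge\gamma w_n)\ge\gamma$ for some $\gamma>0$ and all large $n$.

**Theorem 3.3.** *Let Assumptions 2.1 to 2.6 hold. Let $r\in[0,2)$, $r\le j$ and $\Lambda\le\sqrt n$. If $r\le1$, let also $\varepsilon\Lambda\le\varrho$. Then the minimax rate for $\theta$ is*
$$e_j\,(1\vee\Lambda)^{(p-j)/(p-r)}, \tag{3}$$
*with $p=4$ over $\mathcal M\times\mathcal Z_r(\lambda)$ and $p=3$ over $\mathcal M\times\mathcal Z_r^+(\lambda)$. The estimator $\hat\theta_n$ attains it in every case.*

*Remark 3.1.* The choice $r=0$ gives the table in Section 1. Under (F), with $\lambda$ fixed and $r\in(1,2)$, the rate (3) equals
$$n^{-3(2-r)/(8-2r)}\quad(p=4),\qquad n^{-(2-r)/(3-r)}\quad(p=3).$$
As in [10], the least favourable noise depends on $n$. For many fixed jump laws, Theorem 3.1 gives the rate $e_j$; see Section 5.

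*Remark 3.2.* Suppose that the other coefficient $f_{3-j}$ is known, and is held fixed in Assumption 2.6. The proofs below show that Theorems 3.1 and 3.2 then hold with $D+|K_{3-j}|$ in place of $D$. For $r=0$, the drift rate becomes $\varepsilon(1\vee\Lambda)^{1/2}$ in both classes. The diffusion rate is unchanged for jumps of both signs, and becomes $n^{-1/2}$ for positive jumps.

Finally, the jump coefficient need not be a function of the state. Consider
$$dX_t=a_t\,dt+b(X_t)\,dW_t+c_{t-}\,dZ_t,\qquad b^2=f(\cdot,\theta), \tag{4}$$
where $(W,Z)$ is a Lévy process with respect to a filtration to which the unobserved càdlàg processes $a$ and $c$ are adapted. Put
$$\mathsf S:=\inf_{\theta_1\ne\theta_2,\ y\in\mathbb R}\int_0^1\Big(\frac{f(X_t,\theta_1)-f(X_t,\theta_2)}{|\theta_1-\theta_2|\,c_t^2}-y\Big)^2dt. \tag{5}$$

**Theorem 3.4.** *In (4), let $Z$ be admissible under (F), and let $b$ be as in Assumptions 2.3 and 2.4. Suppose that $|a_t|\le M$, $1/M\le c_t\le M$ and $E\sup_{u\in[s,t]}|c_u-c_s|^2\le M(t-s)$. There is an estimator $\check\theta_n$, constructed from the data, $f$, $\Theta$ and $M$ only, such that*
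$$|\check\theta_n-\theta|=O_p\big(n^{-1/2}H_2(Z)(\log n)^8\big),$$
*uniformly over any family of such models in which $1/\mathsf S$ is tight. In particular, it attains (3) with $j=2$ up to the factor $(\log n)^8$.*

*Remark 3.3.* For a single model, tightness just means that $\mathsf S>0$ almost surely. For $b^2=\theta$, this says that the path of $c$ is not constant on $[0,1)$. By the proof of Lemma 4.7, the models of Theorem 3.3 under (F) form a family of the required kind, after enlarging $M$. The power of $n$ therefore cannot be improved in general.

*Remark 3.4.* Our results concern rates. We do not obtain limit distributions or discuss the numerical minimization of $\Psi_n$.

## 4 Proofs

Put $A:=a/(\varepsilon\sqrt n)$, $\xi_k:=\sqrt n(W_{t_k}-W_{t_{k-1}})$ and $\zeta_k:=\sqrt n(Z_{t_k}-Z_{t_{k-1}})$. The Euler approximation of $Y_k$ and its conditional characteristic exponent are
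$$Y_k^\circ:=A(\mathsf x_k)+b(\mathsf x_k)\xi_k+c(\mathsf x_k)\zeta_k,$$
$$\ell_k(u):=\mathrm iuA(\mathsf x_k)-\tfrac12u^2b(\mathsf x_k)^2+\psi\big(uc(\mathsf x_k)\big).$$
Let $\bar G_l$ be defined like $G_l$, with $\ell_k$ in place of $\hat\ell_k$. Assumptions 2.1 to 2.3 are in force in Sections 4.1 and 4.2.

### 4.1 Inequalities

**Lemma 4.1.** *For $0\le s<t\le1$,*
$$E\sup_{u\in[s,t]}|X_u-X_s|^2\le C\{(t-s)^2+\varepsilon(t-s)\},\qquad E|Y_k-Y_k^\circ|\le Cn^{-1/2}.$$

*Proof.* Split $Z$ into its mean and a martingale. Let $U_t$ be any of $t$, $\varepsilon W_t$ and $\varepsilon Z_t$, and let $F$ be predictable. Assumption 2.2 and Doob's inequality give
$$E\sup_{u\in[s,t]}\Big|\int_s^uF\,dU\Big|^2\le C\{(t-s)^2+\varepsilon(t-s)\}\sup_{u\in[s,t]}EF_u^2 .$$
The first claim follows because the coefficients are bounded. Now apply the same inequality to the increments of the coefficients on $[t_{k-1},t_k]$. This gives
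$$\|Y_k-Y_k^\circ\|_{L^2}\le C\frac{\sqrt n}{\varepsilon}\Big(\frac1{n^2}+\frac\varepsilon n\Big)\le Cn^{-1/2}.\qquad\square$$

The next lemma shows that the weak seminorm $[\,\cdot\,]$ is stable under nonlinear maps.

**Lemma 4.2.** *Let $q$ be a Lipschitz function with values in a fixed compact interval $J$. Put $\bar q:=\pi(q)/\pi(1)$, and let $F\in C^2(J)$.*

(i) $\pi((q-\bar q)^2)\le2\|q\|\,[q]$.

(ii) $[F(q)]\le(\sup|F'|+\|q\|\sup|F''|)\,[q]$.

(iii) *If $F'\ge m/C$ and $F'+|F''|\le Cm$ for some $m>0$, then $m[q]\le C'(1+\|q\|)\,[F(q)]$.*

*Proof.* For (i), take $w=(q-\bar q)/(2\|q\|)$.

For (ii), expand $F(q)$ around $\bar q$. The constant term has seminorm zero. The remainder is at most $\frac12\sup|F''|\,(q-\bar q)^2$ in absolute value, and (i) applies.

For (iii), put $F_0=(F-F(\min J))/m$. The inverse of $F_0$ has two bounded derivatives, and $\|F_0(q)\|\le C(1+\|q\|)$. Apply (ii) to $q=F_0^{-1}(F_0(q))$. $\square$

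**Lemma 4.3.** *For $q\in J:=[\beta M^{-2},\beta M^2]$, put $S_l(q):=\int\psi(qu)\varphi_l(u)\,du$. Then*
$$S_1=m_1q-\tfrac15m_3q^3+R_1,\qquad S_2=m_2q^2+R_2,\qquad S_3=m_3q^3+R_3,\qquad S_4=R_4,$$
*where $|R_l'|+|R_l''|\le Cm_4$ for all $l$, and $R_4'\ge m_4/C$.*

*Proof.* By Fubini's theorem,
$$S_l(q)=m_1q\,g_l'(0)+\int\big\{g_l(qz)-g_l(0)-qz\,g_l'(0)1_{\{|z|\le1\}}\big\}\,\Pi(dz).$$
Since $\omega(y)^4=1-y^2/5+O(y^4)$, the cubic Taylor polynomials of $g_1,\dots,g_4$ are $y-y^3/5$, $y^2$, $y^3$ and $g_4(0)$. On $|z|\le1$ they produce the displayed terms. The first two $q$-derivatives of the Taylor remainders are $O(z^4)$.

At infinity, $\omega=O(y^{-2})$ and $|\omega'|+|\omega''|=O(|y|^{-3})$. Hence $|yg_l'(y)|+|y^2g_l''(y)|=O(y^{-4})$ for all $l$. On $|z|>1$, the first two $q$-derivatives of the integrand are therefore $O(z^{-4})$. This proves the upper bounds. Finally,
$$R_4'(q)=q^3\int z^4\omega(qz)^4\,\Pi(dz)\ge m_4/C.\qquad\square$$

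We can now prove the stability inequality.

**Lemma 4.4.** *Let $\tilde\vartheta\in\mathcal M$ and $q:=\beta c/\tilde c$. Suppose that $\sqrt n\sum_l[\bar G_l(\tilde\vartheta)]\le\Xi$, where $\Xi\ge1$. Then*
$$[q]\le\frac{C\Xi}{D},\qquad \Big[\frac{f_i-\tilde f_i}{\tilde c^{\,i}}\Big]\le Ce_i\big(\Xi+|K_i|[q]\big)\quad(i=1,2).$$
*If $\tilde f_i=f_i$, then also $|K_i|[q]\le C\Xi$.*

*Proof.* We have $\int\mathrm iu\varphi_l\,du=g_l'(0)$ and $-\int u^2\varphi_l\,du=g_l''(0)$. Therefore
$$\sqrt n\,\bar G_i=\frac{\beta^i(f_i-\tilde f_i)}{e_i\tilde c^{\,i}}+\sqrt n\,S_i(q)\quad(i=1,2),\qquad \bar G_l=S_l(q)\quad(l=3,4).$$
Note that $\|q\|\le C$ and $[q]\le C$. By Lemmas 4.2(iii) and 4.3,
$$K_4[q]\le C\sqrt n\,[S_4(q)]\le C\Xi.$$
Lemma 4.2(ii) then gives $\sqrt n\,[R_l(q)]\le C\Xi$ for every $l$. Using Lemma 4.2(iii) for the cube,
$$|K_3|[q]\le C|K_3|[q^3]\le C\sqrt n\,\big([S_3(q)]+[R_3(q)]\big)\le C\Xi .$$
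This proves the first claim. It also shows that $\sqrt n\,[S_i(q)-m_iq^i]\le C\Xi$ for $i=1,2$, so that
$$\Big[\frac{\beta^i(f_i-\tilde f_i)}{e_i\tilde c^{\,i}}+K_iq^i\Big]\le C\Xi .$$
The other two claims follow, since $[q^i]\asymp[q]$ by Lemma 4.2. $\square$

### 4.2 Limit theorems

Put $u_0:=1/(10M)$. Only frequencies $|u|\le u_0$ enter the contrast. For $|v|\le1$, Assumption 2.2 gives
$$|\psi(v)|\le\tfrac18,\qquad|\psi'(v)|\le1+\int_{|z|>1}|z|\,d\Pi.$$
Thus $A(\mathsf x_k)$ and $\ell_k(u)$ are Lipschitz functions of $\mathsf x_k$, with constant
$$\Gamma:=C\Big(1+\frac1{\varepsilon\sqrt n}+\int_{|z|>1}|z|\,d\Pi\Big)\ge1.$$
By Assumptions 2.1 and 2.2 and by (2),
$$\Gamma^2\le C\min(\sqrt n,\varepsilon^{-1}). \tag{6}$$

For $k$ in a block $B$ with first index $k_0=k_0(k)$, put
$$\eta_k(u):=e^{-\ell_{k_0}(u)}\big(e^{\mathrm iuY_k^\circ}-e^{\ell_k(u)}\big),\qquad d_k:=|Y_k-Y_k^\circ|,\qquad\delta_B:=\max_{k\in B}|\mathsf x_k-\mathsf x_{k_0}|.$$
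For $|u|\le u_0$, the $\eta_k(u)$ are uniformly bounded martingale differences. We write $\bar\eta_B$, $\bar d_B$ and $\bar\ell_B$ for block averages, and set
$$Q_B(u):=|\bar\eta_B(u)|^2+\bar d_B+\Gamma^2\delta_B^2 .$$

**Lemma 4.5.** *For $|u|\le u_0$, we have $EQ_B(u)\le Cn^{-1/2}$. Outside an event of probability at most $Ne^{-N/32}$, for all blocks and all $|u|\le u_0$,*
$$\big|\hat\ell_B(u)-\bar\ell_B(u)-\bar\eta_B(u)\big|\le CQ_B(u). \tag{7}$$

*Proof.* We have $E|\bar\eta_B|^2\le C/N$. Lemma 4.1 gives $E\bar d_B\le Cn^{-1/2}$ and $E\delta_B^2\le C(n^{-1}+\varepsilon n^{-1/2})$. Together with (6), these prove the first claim.

By Chebyshev's inequality, $P(|\zeta_k|>2)\le\Pi(|z|>1)+m_2\le1/16$. Also $P(|\xi_k|>2)\le1/16$. By Hoeffding's inequality, outside an event of the stated probability, at most a quarter of the indices in each block have $|\xi_k|\vee|\zeta_k|>2$. At most a fifth have $d_k>5\bar d_B$. The remaining indices are a majority, so
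$$|Y_B^*-A(\mathsf x_{k_0})|\le4M+\Gamma\delta_B+5\bar d_B. \tag{8}$$

Suppose first that $\Gamma\delta_B+5\bar d_B>1$. Then $Q_B\ge1/10$. By (8), the left side of (7) is at most $C(1+\Gamma\delta_B+\bar d_B)\le CQ_B$.

In the opposite case, (8) gives
$$|\ell_{k_0}(u)-\mathrm iuY_B^*|\le\tfrac12+\tfrac1{200}+\tfrac18<1.$$
Put $z_0=\exp(\ell_{k_0}(u)-\mathrm iuY_B^*)$, and let $z$ be the argument of $\operatorname{Log}$ in $\hat\ell_B(u)$. The function $\operatorname{Log}$ is bounded, and it is holomorphic near the compact set $\{e^y:|y|\le1\}$. Hence
$$\hat\ell_B-\ell_{k_0}=\operatorname{Log}z-\operatorname{Log}z_0=(z/z_0-1)+O(|z/z_0-1|^2).$$
Expanding $e^{\ell_k-\ell_{k_0}}$ gives
$$z/z_0-1=\bar\eta_B+\bar\ell_B-\ell_{k_0}+O(\bar d_B+\Gamma^2\delta_B^2).$$
The squared modulus of this quantity is $O(Q_B)$, and (7) follows. $\square$

**Lemma 4.6.** $\ \sup_{\tilde\vartheta\in\mathcal M}\sum_l[G_l(\tilde\vartheta)-\bar G_l(\tilde\vartheta)]=O_p(n^{-1/2})$.

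*Proof.* A change of variables gives
$$\pi\big(w(G_l-\bar G_l)\big)=\int_{-u_0}^{u_0}\pi\Big(w\,\frac{\tilde c}{\beta}\,\varphi_l\Big(\frac{u\tilde c}{\beta}\Big)\big(\hat\ell(u)-\ell(u)\big)\Big)du .$$
For $\|w\|\le1$, the real and imaginary parts of the weight in this integral have norm at most $C$. It thus suffices to bound
$$\mathcal E:=\int_{-u_0}^{u_0}\sup_{\|w\|\le1}\big|\pi\big(w(\hat\ell(u)-\ell(u))\big)\big|\,du. \tag{9}$$

Put $V=\chi w$, and work on the event where (7) holds. For $k\in B$,
$$|V(\mathsf x_k)-V(\mathsf x_{k_0})|\,|\hat\ell_B-\ell_k|\le C(1\wedge\delta_B)\big(Q_B+|\bar\eta_B|+\Gamma\delta_B\big)\le CQ_B .$$
Using (7) once more,
$$\pi\big(w(\hat\ell-\ell)\big)=\frac1n\sum_kV(\mathsf x_{k_0(k)})\eta_k+O\Big(\frac1N\sum_BQ_B\Big).$$
Since $V(x)=\int_IV'(y)1_{\{x>y\}}dy$, the first term is bounded, for all $w$ at once, by
$$C\int_I\Big|\frac1n\sum_k1_{\{\mathsf x_{k_0(k)}>y\}}\eta_k(u)\Big|\,dy .$$
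The summands are bounded martingale differences, so this expression has expectation at most $Cn^{-1/2}$. Integrate over $u$ and use Lemma 4.5. $\square$

**Lemma 4.7.** *Under Assumptions 2.4 and 2.5, the reciprocal of $\inf_{h\in\mathcal H,\,y\in\mathbb R}\pi((h-y)^2)$ is $O_p(1)$.*

*Proof.* We have $\|h\|\le C$ on $\mathcal H$, so we may restrict to $|y|\le C$. The functions $\chi(h-y)^2$ are then uniformly bounded and Lipschitz. By Lemma 4.1, $\pi((h-y)^2)$ differs from
$$\int_0^1\chi(X_t)(h(X_t)-y)^2dt \tag{10}$$
by $o_p(1)$, uniformly in $h$ and $y$.

Under (S), Gronwall's inequality and $\varrho\to0$ give $\sup_t|X_t-x_t|\to0$ in probability, uniformly. The claim follows from Assumption 2.5.

Under (F), let $L^x$ be the local time of $X$ at level $x$ and time $1$. We use Tanaka's formula and the occupation formula [16, Section IV.7]. The jump terms in Tanaka's formula are nonnegative, so
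$$0\le L^x\le|X_1-x_0|+\Big|\int_0^1\operatorname{sgn}(X_{t-}-x)\,dX_t\Big|.$$
Hence $\mathsf L:=(\int_I(L^x)^2dx)^{1/2}=O_p(1)$. By the occupation formula, simultaneously for all Borel sets $F\subset I$,
$$\int_0^11_F(X_t)\,dt\le M^2\int_FL^x\,dx\le M^2\mathsf L\operatorname{Leb}(F)^{1/2}. \tag{11}$$

By Lemma 4.1, $\chi(X_t)\ge\chi(x_0)/2$ on $[0,s]$ with probability at least $1-Cs$. Fix a small $s$. By (11) and Assumption 2.5, for small $\gamma$ the process spends time at most $s/2$ in each set $\{x\in I:|h(x)-y|\le\gamma\}$, with probability as close to one as we wish. On these two events, (10) is at least $\chi(x_0)\gamma^2s/4$ for all $h$ and $y$. $\square$

### 4.3 Proof of main results

#### 4.3.1 Proof of Theorem 3.1

At the true triple, $\bar G_l(\vartheta)=S_l(\beta)$ is constant and has seminorm zero. Lemma 4.6 and the definition of $\hat\vartheta$ therefore give
$$\Xi:=1+\sqrt n\sum_l[\bar G_l(\hat\vartheta)]=O_p(1).$$
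If $\hat\theta_n\ne\theta$, then $(f_j-\hat f_j)/\hat c^{\,j}=|\hat\theta_n-\theta|\,h$ for some $h\in\mathcal H$. By Lemmas 4.2(i) and 4.4,
$$|\hat\theta_n-\theta|\,\pi\big((h-\bar h)^2\big)\le C|\hat\theta_n-\theta|\,[h]\le C\,\Xi\,e_jH_j(Z). \tag{12}$$
Lemma 4.7 completes the proof.

If $f_{3-j}$ is known, the last statement of Lemma 4.4 allows $D$ to be replaced by $D+|K_{3-j}|$, as stated in Remark 3.2. $\square$

#### 4.3.2 Proof of Theorem 3.2

Here $\Pi$ is supported in $[-1,1]$. Hence $e_1|K_1|=\varepsilon|EZ_1|\le C$ and $e_2K_2=m_2\le1$. Given $\mathsf x_k=x$, the cumulant of $Y_k^\circ$ of order $l$ is
$$\frac1{\sqrt n}\Big(\frac{f_l(x)}{e_l}+K_lc(x)^l\Big)\quad(l=1,2),\qquad c(x)^l\int z^l\,\Pi(dz)\quad(l\ge3). \tag{13}$$
We construct a second triple whose cumulants differ from those of $(a_0,b_0,c_0)$ by amounts $\Delta_l(x)$ satisfying
$$\sup_x|\Delta_l(x)|\le C\,l\,M^ln^{-1/2}\qquad(l\ge1). \tag{14}$$
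Fix a unit vector $\mathbf v\in\mathbb R^d$ and a small constant $\gamma_1>0$.

If $|K_j|\le D$, take $\theta_1=\theta_0+\gamma_1e_j\mathbf v$ and leave the other two coefficients unchanged. Only the cumulant of order $j$ changes, and (14) holds.

If $|K_j|>D$, put $i=3-j$ and define
$$\theta_1=\theta_0+\gamma_1\frac{e_j|K_j|}{D}\mathbf v,\qquad c_1^j=c_0^j-\frac{f(\cdot,\theta_1)-f(\cdot,\theta_0)}{e_jK_j},\qquad f_{i,1}=f_{i,0}-e_iK_i\,(c_1^i-c_0^i).$$
Then $\|c_1-c_0\|\le C\gamma_1/D$, and all coefficients move by at most $C\gamma_1$. For small $\gamma_1$, the new triple belongs to $\mathcal M$ by Assumption 2.6. By (13), the first two cumulants are unchanged. For $l\ge3$,
$$|\Delta_l|\le lM^{l-1}\|c_1-c_0\|\,(|m_3|+m_4),$$
which gives (14). In the situation of Remark 3.2, use $D+|K_i|$ in place of $D$ and keep $f_i$ fixed. Then $|\Delta_i|\le C|m_i|\,\|c_1-c_0\|$, and (14) holds again.

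By (14) and Lemma A.1, the two Euler transition laws are at Hellinger distance at most $Cn^{-1/2}$, for every starting point. By Lemma A.2 and the triangle inequality, so are the two exact transition laws. Their affinity is therefore at least $1-C/n$.

Integrating out the observations from the last to the first, we see that the two laws of the sample have affinity at least $(1-C/n)^n\ge\gamma_2>0$. Le Cam's inequality $\int\min(p_0,p_1)\ge\frac12(\int\sqrt{p_0p_1})^2$ [20, Lemma 2.3] now gives
$$\max_{\iota=0,1}P_\iota\big(|T-\theta_\iota|\ge|\theta_1-\theta_0|/2\big)\ge\gamma_2^2/4 .$$
In both cases $|\theta_1-\theta_0|\ge\gamma_1e_jH_j(Z)/2$, which proves the theorem. $\square$

#### 4.3.3 Proof of Theorem 3.3

Put $\kappa=(p-j)/(p-r)\in(0,1]$, so that $j=\kappa r+(1-\kappa)p$.

*Upper bound.* On the class considered,
$$\sqrt n\int_{|z|\le1}|z|^r\,d\Pi\le\Lambda,\qquad\sqrt n\int_{|z|\le1}|z|^p\,d\Pi\le D.$$
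For $p=3$, the second inequality uses the positivity of the jumps. If $j=1$, then $r\le1$, and so $m_1=\int_{|z|\le1}z\,d\Pi$. For either value of $j$, Hölder's inequality gives $|K_j|\le\Lambda^\kappa D^{1-\kappa}$. Hence
$$H_j(Z)\le1+\Lambda^\kappa, \tag{15}$$
and Theorem 3.1 applies.

*Lower bound.* If $\Lambda\le1$, apply Theorem 3.2 with $Z=0$. Otherwise put $\tau=\Lambda^{-1/(p-r)}$. Let $\Pi$ be $\tau^{-p}/(32\sqrt n)$ times the law of $\tau V$, where $V$ is chosen as follows.

- If $p=3$, take $V=1$.
- If $p=4$ and $j=2$, take $V=\pm1$ with equal probabilities.
- If $p=4$ and $j=1$, take $V=1/2$ with probability $8/9$ and $V=-1$ with probability $1/9$. Then $EV=1/3$ and $EV^3=0$.

Let $Z$ be the corresponding compound Poisson process, compensated if $r>1$. Its jumps are bounded by $n^{-1/2}$. The activity constraint holds because $\sqrt n\int|z|^rd\Pi\le\tau^{r-p}=\Lambda$.

Moreover, $|K_1|$ and $K_2$ are at most $\Lambda/32$, and $K_1=0$ if $r>1$. Since $EZ_1=K_1$ and $\operatorname{Var}Z_1=m_2$, the conditions on $\Lambda$ and $\varrho\ge\varepsilon$ show that $Z$ is admissible.

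Finally, $D\le2$ and $|K_j|\ge\tau^{j-p}/96=\Lambda^\kappa/96$. Theorem 3.2 gives the lower bound.

For the drift rate in Remark 3.2, repeat this proof with $p=2$ and $V=1$. For the diffusion rates there, note that $K_1=0$ in the symmetric example, and that $K_2\le K_1$ for positive compound Poisson noise. $\square$

#### 4.3.4 Proof of Theorem 3.4

*The estimator.* We replace functions of the state by vectors indexed by time. For $w\in\mathbb R^{N^2}$, put
$$\|w\|_*:=\max_k|w_k|+\Big(\sum_{k\ne k'}\frac{(w_k-w_{k'})^2}{(k-k')^2}\Big)^{1/2}.$$
Like $\|\cdot\|$, this norm is submultiplicative, and $\|F(w)\|_*\le\sup|F|+\operatorname{Lip}(F)\|w\|_*$. Define $\pi$ and $[\,\cdot\,]$ with $\chi=1$ and with $\|\cdot\|_*$ in place of $\|\cdot\|$. Lemma 4.2 holds with the same proof.

Write $L=\log n$. A candidate is a pair $(\tilde\theta,\tilde c)\in\Theta\times[1/M,M]^{N^2}$ such that
$$\|\tilde c\|_*\le L,\qquad\mathsf S_n(\tilde c)\ge1/L.$$
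Here $\mathsf S_n(\tilde c)$ is (5) with the integral replaced by $\pi$, and $(X_t,c_t)$ by $(\mathsf x_k,\tilde c_k)$. The candidates form a compact set. Define $\Psi_n$ with $\tilde a=0$, and let $(\check\theta_n,\check c)$ be a measurable minimizer. If there is no candidate, choose $\check\theta_n$ arbitrarily.

For the vectors $(c_{t_{k-1}})$ and $(\mathsf x_k)$, the double sum in $\|\cdot\|_*$ has expectation at most $CL$. Also $\mathsf S_n((c_{t_{k-1}})_k)=\mathsf S+O_p(n^{-1/2})$. With probability tending to one, the true pair is therefore a candidate, and the double sum for $(\mathsf x_k)$ is at most $L^2$.

*The stochastic error.* Define $Y_k^\circ$ and $\ell_k$ with $A=0$ and with $c_{t_{k-1}}$ in place of $c(\mathsf x_k)$. The drift contributes at most $Mn^{-1/2}$ to $d_k$, so Lemma 4.1 remains valid. Lemma 4.5 remains valid, with $\Gamma\le C$, if $\delta_B$ also includes the oscillation of $c$ over the block. In each block,
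$$\sum_{k\in B}w_k(\hat\ell_B-\ell_k)=N\bar w_B(\hat\ell_B-\bar\ell_B)-\sum_{k\in B}(w_k-\bar w_B)(\ell_k-\bar\ell_B). \tag{16}$$

For any interval $F$ of indices,
$$\sum_{k\in F}(w_k-\bar w_F)^2=\frac1{2|F|}\sum_{k,k'\in F}(w_k-w_{k'})^2\le|F|\sum_{k\ne k'\in F}\frac{(w_k-w_{k'})^2}{(k-k')^2}. \tag{17}$$
Let $\|w\|_*\le1$. By (17) and the Cauchy–Schwarz inequality, the last terms in (16) contribute at most
$$Cn^{-1}N^{1/2}\Big(N\sum_B\delta_B^2\Big)^{1/2}=O_p(n^{-1/2})$$
to (9). By (7), it remains to bound $n^{-1}\langle w,\bar\eta\rangle$, where $\bar\eta$ is the vector equal to $\bar\eta_B$ on $B$.

Orthogonality of the $\eta_k$ gives $E|\langle z,\bar\eta\rangle|^2\le C|z|^2$ for deterministic $z$, where $|\cdot|$ is the Euclidean norm. Hence $E|P\bar\eta|^2\le C\operatorname{rank}P$ for every orthogonal projection $P$.

Let $P_s$ average over consecutive intervals of length $2^s$, the last one possibly shorter, for $0\le s\le s_*:=\lceil\log_2N^2\rceil$. By (17), $|(P_{s-1}-P_s)w|\le2^{s/2}$. The projection $P_{s-1}-P_s$ has rank at most $4n2^{-s}$. Also $|P_{s_*}w|\le\sqrt n$, and $P_{s_*}$ has rank one. Summing over $s$,
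$$E\sup_{\|w\|_*\le1}|\langle w,\bar\eta\rangle|\le CL\sqrt n .$$
Thus $\mathcal E=O_p(Ln^{-1/2})$. The weights in the first display of the proof of Lemma 4.6 now have norm at most $CL$. It follows that $\Xi=O_p(L^2)$.

*Stability.* We repeat the proof of Lemma 4.4 with $\|q\|_*\le CL$. Each use of Lemma 4.2 costs a factor $CL$. We obtain in turn
$$K_4[q]\le CL\Xi,\qquad|K_3|[q]\le CL^3\Xi,\qquad\Big[\frac{f(\cdot,\theta)-f(\cdot,\check\theta_n)}{\check c^{\,2}}\Big]\le CL^4\,\Xi\,n^{-1/2}H_2(Z).$$
In (12), we now have $\|h\|_*\le CL$ and $\pi((h-\bar h)^2)\ge1/L$. Hence $|\check\theta_n-\theta|\le CL^6\,\Xi\,n^{-1/2}H_2(Z)$, which is the claimed bound. The last assertion follows from (15). $\square$

## 5 Examples

### 5.1 Coefficients

*Example 5.1* (Monotone ratio). Let $f(x,\theta)=\theta g(x)$, with $\theta$ in a compact interval of $(0,\infty)$. Suppose that $g/c^j$ is monotone on $I$, with slope bounded away from zero uniformly over $\mathcal M$. Then Assumption 2.5 holds under (F). It holds under (S) if, in addition, $|a(x_0)|$ is bounded away from zero.

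These conditions are stable under small perturbations in $\|\cdot\|$, so they are compatible with Assumption 2.6. With the coefficients extended outside $I$ so that Assumption 2.3 holds, they cover:

- a constant volatility $b^2=\theta$, with any $c$ whose slope on $I$ is bounded below by a positive constant;
- a square-root volatility $b^2=\theta x$ on $I\subset(0,\infty)$, with $c$ in a small $\|\cdot\|$-ball around a positive constant;
- an Ornstein–Uhlenbeck drift $a=-\theta x$ with $x_0\ne0$, and $c$ in such a ball.

### 5.2 Jump laws

*Example 5.2* (Compound Poisson noise). Under (S), let $Z$ have a fixed square-integrable jump law and intensity $\lambda$, with $\varepsilon\lambda\to0$.

If the law has a bounded density near zero, then $|K_1|+K_2\le C\lambda/n$. If instead the density is of order $|z|^{\alpha-1}$ near zero for some $\alpha>0$, on each side where it does not vanish, then $|K_1|+K_2\le CK_4$.

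In both cases $H_j(Z)$ is bounded, and Theorem 3.1 gives the rates $\varepsilon$ and $n^{-1/2}$. This includes the normal, gamma, inverse Gaussian, Weibull and log-normal laws considered in [13], with no restriction on shape parameters. The family need not be known, and $\lambda^2/n$ may diverge.

*Example 5.3* (Infinite variation without an expansion). Let $Z$ be a fixed square-integrable Lévy process, and put $v(h)=\int_{|z|\le h}z^2\,\nu(dz)$. Suppose that $v(\gamma h)\le v(h)/2$ for some $\gamma\in(0,1)$ and all small $h$. Then $m_4\ge\gamma^2m_2/2$, so Theorem 3.1 gives the rate $n^{-1/2}$ for the diffusion parameter.

The condition holds whenever $\nu(|z|>h)\asymp h^{-\alpha}$ as $h\to0$, for any $\alpha\in(0,2)$. The measure $\nu$ may be asymmetric or purely atomic, and $h^\alpha\nu(|z|>h)$ need not converge.

## A Appendix

For probability laws $P_0$ and $P_1$, the affinity is $\int\sqrt{dP_0\,dP_1}$, and the squared Hellinger distance is $d_H^2=2-2\int\sqrt{dP_0\,dP_1}$. The affinity is the infimum of $\frac12(\int g\,dP_0+\int g^{-1}dP_1)$ over continuous positive $g$ with $g$ and $1/g$ bounded. It is therefore jointly concave, and upper semicontinuous under weak convergence. Let $\phi$ be the standard normal density.

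**Lemma A.1.** *Let $P_0$ and $P_1$ be infinitely divisible laws with compactly supported Lévy measures and Gaussian variances at least $M^{-2}$. If their cumulants of order $l$ differ by $\Delta_l$, then*
$$d_H^2(P_0,P_1)\le\frac14\sum_{l\ge1}\frac{M^{2l}\Delta_l^2}{l!}.$$

*Proof.* Interpolate linearly between the two characteristic exponents, whose difference is $\sum_l\Delta_l(\mathrm iu)^l/l!$. The resulting laws have densities $p_s=\phi_M*Q_s$ for $s\in[0,1]$, where $\phi_M(y)=M\phi(My)$ and $Q_s$ is a probability law.

With the Hermite polynomials $\mathrm{He}_l$, put
$$F(y)=\sum_{l\ge1}\frac{\Delta_lM^l}{l!}\mathrm{He}_l(My).$$
The series converges in $L^2(\phi_M)$, with $\int F^2\phi_M=\sum_lM^{2l}\Delta_l^2/l!$. Comparing Fourier transforms gives $\partial_sp_s=(F\phi_M)*Q_s$. By the Cauchy–Schwarz inequality,
$$(\partial_sp_s)^2\le p_s\cdot\big((F^2\phi_M)*Q_s\big).$$
Hence $\int(\partial_s\sqrt{p_s})^2\le\frac14\int F^2\phi_M$. Integrate over $s$. $\square$

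**Lemma A.2.** *Under Assumptions 2.1 to 2.3, let $|\Delta Z|\le n^{-1/2}$. For every starting point $x$, the laws of $Y_1$ and $Y_1^\circ$ satisfy $d_H^2\le C/n$.*

*Proof.* Mollifying the coefficients and deleting the compensated jumps below a small level preserve all assumed bounds. The resulting versions of $Y_1$ and $Y_1^\circ$ converge in $L^2$ to the original ones. By semicontinuity, we may assume that the coefficients are smooth and that $Z$ has finite activity.

Put $\delta=n^{-1}+\varepsilon n^{-1/2}$. Let $t\le1/n$, and let $U_t$ be any of $t$, $\varepsilon W_t$ and $\varepsilon Z_t$. The inequalities of Burkholder and Kunita [3, Section 4.4] give
$$\Big\|\int_0^tF\,dU\Big\|_{L^4}\le C\delta\sup_{s\le t}\|F_s\|_{L^4}. \tag{18}$$
Hence $\|X_t-x\|_{L^4}\le C\delta$. For $R:=(Y_1-Y_1^\circ)/b(x)$, it follows that
$$\|R\|_{L^4}\le C\sqrt n\,\delta^2/\varepsilon\le Cn^{-1/2}.$$

On $[0,1/n]$, write $W_t=W_t^\circ+\sqrt n\,t\,\xi$, where the bridge $W^\circ$ is independent of $\xi=\xi_1$. The pathwise Doss–Sussmann construction [12, Section 5.2.D], applied between jumps, shows that $X_t$ is a $C^1$ function of $\xi$ for fixed $(W^\circ,Z)$. The process $V_t:=(\sqrt n/\varepsilon)\,\partial_\xi X_t$ solves the linearized equation
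$$V_t=n\int_0^tb(X_s)\,ds+\int_0^tV_{s-}\big\{a'(X_s)\,ds+\varepsilon b'(X_s)\,dW_s+\varepsilon c'(X_{s-})\,dZ_s\big\}.$$
The integrator in braces has jumps of modulus at most $Mn^{-1/2}<1$. Its stochastic exponential is positive, so $V_{1/n}>0$ by variation of constants. By (18), $\sup_t\|V_t\|_{L^4}\le C$ and $\|V_{1/n}-b(x)\|_{L^4}\le C\delta$. Thus $R':=\partial_\xi R=V_{1/n}/b(x)-1$ satisfies
$$1+R'>0,\qquad\|R'\|_{L^4}\le Cn^{-1/2}.$$

Given $(W^\circ,Z)$, the variables $Y_1$ and $Y_1^\circ$ are the same affine function of $\xi+R(\xi)$ and $\xi$, respectively. The map $y\mapsto y+R(y)$ is increasing, so their conditional affinity is
$$\int\sqrt{\phi(y)\,\phi(y+R(y))\,(1+R'(y))}\,dy.$$
By concavity, the unconditional affinity is at least $E[\sqrt{1+R'}\,e^{-\xi R/2-R^2/4}]$.

Now use $e^{-y}\ge1-y$, together with $\sqrt{1+y}\ge1+y/2-y^2/2$ and $|\sqrt{1+y}-1|\le|y|$ for $y\ge-1$. The affinity is then at least
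$$1+\tfrac12E(R'-\xi R)-E\big[R'^2+|\xi RR'|+(1+|R'|)R^2\big].$$
Gaussian integration by parts gives $E(R'-\xi R)=0$. The last expectation is at most $C/n$ by the $L^4$ bounds. $\square$
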